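# Untying the Kernel: Attention Learns Every DAG in Polynomial Time, and No Pairwise Score Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model of structure learning by transformers generates each of $T$ tokens from $K$ parents in a hidden directed acyclic graph (DAG), through one random kernel shared by all nodes. A natural way to train the attention heads is to rank candidate parents by a pairwise score, such as the kernel-guided mutual information. We prove that no such score works efficiently on general DAGs. For constant $K$ and an open set of kernels, a DAG can measure its own kernel and use the result to reduce the correlation across one of its edges to $\exp(-\Omega(T^{1/3}))$.

We then construct a score that works on every DAG. It reweights the prefix of a sequence so as to untie the kernel of the next node from that of its predecessors. The score of a position for head $\ell$ is exactly, up to an additive constant, the probability that its token equals the token of the $\ell$-th parent. For every known prior with a density, gradient ascent on a $K$-head attention layer recovers any ordered DAG from $\tilde O(T)$ sequences and their kernels, in time $\tilde O(T^3)$. The exponents do not depend on $K$, and when $K$ may grow with $T$ the sample size is optimal up to logarithms. Polynomial-time recovery also holds for hidden Dirichlet kernels, and for a single unknown kernel perturbed by one random number.

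## I. Introduction

Recovering the dependency graph behind a collection of random variables is a basic problem in statistics and causal inference. For trees, pairwise mutual information suffices [6]. When each of $T$ nodes may have $K$ parents, the problem contains learning sparse parities with noise, even if the order of the nodes is known. All known algorithms for that problem take time $T^{\Omega(K)}$ [7]. Parity is a finely tuned mechanism, however, and one may hope that a random mechanism is easy.

**Transformers** give this hope a concrete form. Nichani et al. [2] considered sequences whose nodes share a transition kernel that is redrawn for each sequence, and proved that gradient descent learns the graph when it is a tree. Cheng et al. [1] took up the multi-parent case. They assign each head its own pairwise score, the *kernel-guided mutual information* (KG-MI), and show that gradient ascent drives the head to the maximizer of its score.

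What remains is to show that the maximizer is a parent, with a gap large enough to be resolved from data. The argument in [1] takes the parents of each node to follow the stationary law of the kernel. This holds for stationary order-$K$ Markov chains. On general DAGs it fails, and so does the conclusion (Example III.1). Two difficulties stand in the way of a general theorem.

(i) **Self-tuning:** The same kernel determines both the mechanism at a node and the law of its parents. Perturbing the kernel need not break a cancellation, because the law of the parents may move with it. *Can any pairwise score identify the parents on every DAG when the kernel is random?*

(ii) **Search cost:** Scoring whole parent sets avoids cancellations, but there are about $T^K$ of them. *Is there an objective that sends each head to its own parent, at a cost whose exponent does not grow with $K$?*

### A. Main contributions

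We answer the first question negatively and the second positively.

1. **Failure of All Pairwise Scores:** We construct two DAGs whose pairwise marginals are $\exp(-\Omega(T^{1/3}))$-close, simultaneously for all kernels in an open set (Theorem IV.1). No choice of $f$-divergence repairs the KG-MI.

2. **An Exact Score and a Recovery Guarantee:** The *untied score* (Definition III.2) has a closed form on every DAG and a gap that does not depend on the graph. Gradient ascent on it recovers the DAG from $\tilde O(T)$ sequences (Theorem IV.3). We assume nothing about mixing, out-degrees, faithfulness or distinctness of marginal kernels.

3. **A Matching Lower Bound:** For in-degree $O(\log^2T)$, every method needs $\Omega(T/\log^4T)$ sequences in the worst case, even under a wide prior (Theorem IV.4).

4. **Recovery Without Seeing the Kernel:** One labelled query per sequence can replace the kernel (Theorem IV.5). If all sequences share one randomly perturbed kernel, raw sequences suffice (Theorem IV.6).

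### B. Related Works

**Graph Learning.** Efficient algorithms for discrete Bayesian networks rely on conditions on the joint distribution [8], [9]. Random perturbations remove the $T^{\Omega(K)}$ barrier for juntas under product distributions [10] and Markov random fields [11]. Those results perturb every variable independently. Here the whole network shares one perturbation, and Theorem IV.1 shows that the usual anti-concentration of correlations then fails.

**Learning Graph Structure with Transformers.** The closest works are [1] and [2]. For multiple parents, [2] gives a construction and experiments. Training dynamics have also been studied for $n$-gram chains [3], and head specialization for high-order chains [4] and single-location models [5]. We take the architecture, the form of the objective and the idea of guiding each head by the kernel from [1].

**Faithfulness.** With a separate table at each node, unfaithful parameters have measure zero [12], although nearly unfaithful ones can have large volume [13]. Feedback control is known to produce robust unfaithfulness in systems with specially chosen mechanisms [14], [15]. We realize such a controller in a fully observed DAG in which every non-root node uses the same generic, strictly positive table. The construction uses fault-tolerant computation in the style of von Neumann [16] and Pippenger [17].

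**Techniques.** Our guide adapts the finite-difference likelihood ratio behind the Bobrovsky–Zakai bound [18], a discrete analogue of Stein's identity. Theorem IV.6 also uses randomly shifted rounding [19] and inverse probability weighting [20].

## II. Problem Formulation

### A. Data Model

**Graph Structure.** Let $\mathcal G$ be a DAG on $[T]$. Each node $i$ is either a root or has exactly $K$ parents $p(i)^1<\dots<p(i)^K<i$. The learner knows the order of the nodes. It knows neither the edges nor the root set $\mathcal R$.

**Transition Kernels.** Tokens $X_1,\dots,X_T$ take values in an alphabet of size $S\ge2$. A kernel $\pi$ assigns a distribution $\pi(\cdot|c)$ to each context $c\in[S]^K$. We view kernels as vectors in $\mathbb R^{S^{K+1}}$. For $0<\gamma\le1$, let $\mathcal K_\gamma$ be the set of kernels whose entries are all at least $\gamma/S$.

**Generation of Random Sequences.** Under $\mathbb P_\pi$, roots are independent and uniform, and every other token is drawn from $\pi(\cdot|C_i)$, where $C_i=(X_{p(i)^1},\dots,X_{p(i)^K})$. (In [1], roots follow the stationary law of $\pi$ instead.) We consider three kinds of data.

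- **Visible kernel.** Each sequence has its own kernel $\Pi$, drawn from a known prior $P$ and shown to the learner.
- **Hidden kernel.** The prior is known, but $\Pi$ is not shown. Each sequence comes with one pair $(q,Y)$, where $q$ is a uniform context and $Y\sim\Pi(\cdot|q)$, drawn independently of the sequence given $\Pi$. The same label is used in [1, Appendix C].
- **Fixed kernel.** All sequences share one unknown kernel, and only the sequences are observed.

In the first two cases, $\mathbb P$ and $\mathbb E$ include the draw of $\Pi$. For a distribution $\nu$ on kernels we write $\mathbb P_\nu=\int\mathbb P_\pi\,\nu(d\pi)$.

### B. Transformer Architecture

We use the reparameterized $K$-head causal attention layer of [1]. Head $\ell$ has a positional weight matrix $Q^\ell\in\mathbb R^{T\times T}$ and attention scores
$$\mathrm{attn}^\ell_{j,i}=\frac{\exp Q^\ell_{j,i}}{\sum_{k<i}\exp Q^\ell_{k,i}},\qquad j<i.$$
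Fix $\varepsilon\in(0,1/2)$. We say that training *recovers* $\mathcal G$ if it identifies $\mathcal R$ and ends with $\mathrm{attn}^\ell_{p(i)^\ell,i}\ge1-\varepsilon$ for all $i\notin\mathcal R$ and all $\ell\in[K]$.

## III. An Attention Objective That Unties the Kernel

### A. Preliminaries

A *pairwise score* is a quantity $\mathbb E[\phi(\Pi,P_{ij})]$, where $P_{ij}$ is the law of $(X_i,X_j)$ given $\Pi$. Every $f$-KG-MI has this form. Its KL version is
$$\mathbb E\sum_{s,s'}P_j(s)\,\Pi^\ell(s'|s)\log\frac{P_{ij}(s',s)}{P_i(s')P_j(s)},$$
where $\Pi^\ell$ is the law of a token given its $\ell$-th parent in the stationary order-$K$ chain.

**Example III.1.** Take the alphabet $\{\pm1\}$, $K=3$, and the kernel with conditional mean $c_1(0.1-0.8c_2c_3)$. Its stationary law is uniform, so the two conventions for roots agree, and $\pi^1(s'|s)=(1+0.1ss')/2$. Let nodes $1,\dots,6$ be roots. Give nodes $7$ and $8$ the parents $(1,2,3)$, and node $9$ the parents $(4,7,8)$.

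Then $\mathbb E[X_7X_8]=0.65$ and $\mathbb E[X_9X_4]=-0.42$. For head $1$ at node $9$, the true parent has score $0.55\log0.58+0.45\log1.42<0$, while the unrelated node $5$ has score $0$. The strict comparison survives small perturbations, and a generic perturbation makes the marginal kernels distinct. Thus [1, Theorem IV.3] does not hold for all DAGs.

### B. The Untied Score for Multi-Parent Learning

Define the *copy directions*
$$v^\ell(s|c)=\mathbf 1\{s=c_\ell\}-1/S,\qquad \ell\in[K].$$
Suppose that we could add $tv^\ell$ to the kernel of node $i$ alone. The probability of $X_i=X_j$ would change by $t\,(\Pr[X_j=X_{p(i)^\ell}]-1/S)$, which is largest at the $\ell$-th parent. The data only contain perturbations of all nodes at once. But for $t\lesssim T^{-1/2}$, a likelihood ratio with bounded second moment undoes the perturbation on the entire prefix. We need only that the prior produces both the perturbed and the unperturbed kernel.

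**Assumption III.1 (Overlap).** There are $\gamma,\rho\in(0,1]$ and $0<t\le\sqrt{\gamma/(ST)}$ with the following property. For each $\ell$ there is a probability measure $\nu_\ell$ such that $\nu_\ell$ and its translate $\nu_\ell^+$ by $tv^\ell$ are both carried by $\mathcal K_\gamma$, and
$$\rho\nu_\ell\le P,\qquad\rho\nu_\ell^+\le P.$$
We write $w_\ell,w_\ell^+\in[0,1/\rho]$ for their densities with respect to $P$.

Every prior with a density satisfies this assumption with $\rho=1/2$ and $t^{-2}=O(T)$, where $\gamma$ and the implied constant depend only on the prior (Lemma A.1). Much less randomness is enough. Suppose that
$$\Pi=\pi_0+\sum_{\ell=1}^K\theta_\ell v^\ell\in\mathcal K_\gamma,\qquad\theta_\ell\ \text{independent and uniform on }[0,\sigma],\tag{1}$$
for an arbitrary $\pi_0$. Then the assumption holds with $\rho=1/2$ and $t=\min\{\sigma/2,\sqrt{\gamma/(ST)}\}$: let $\nu_\ell$ be the prior conditioned on $\theta_\ell\le\sigma-t$.

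**Definition III.1 (Guides).** A *guide* $g_i^\ell$ is a random variable computed from $X_{<i}$, the restriction of $\mathcal G$ to $[i-1]$, and the side information, which is $\Pi$ or $(q,Y)$. Its *scores* are
$$U^\ell_{j,i}=\mathbb E\big[g_i^\ell\,\mathbf 1\{X_i=X_j\}\big],\qquad j<i.$$
The guides are *$\Delta$-separating* if the following hold for every $\ell$.

- If $i\in\mathcal R$, then all $U^\ell_{j,i}$ vanish.
- If $i\notin\mathcal R$, then $U^\ell_{p(i)^\ell,i}$ is at least $\Delta$ and exceeds every other $U^\ell_{j,i}$ by at least $\Delta$.

**Definition III.2 (Untied Score).** The *untied score* is the score of the guide
$$g_i^\ell=\frac1t\Bigg(w_\ell^+(\Pi)\prod_{m<i,\ m\notin\mathcal R}\frac{(\Pi-tv^\ell)(X_m|C_m)}{\Pi(X_m|C_m)}-w_\ell(\Pi)\Bigg).\tag{2}$$

### C. Objective Function and Training Algorithm

The objective is linear in the attention scores:
$$L(Q)=\sum_{\ell=1}^K\sum_{j<i}U^\ell_{j,i}\,\mathrm{attn}^\ell_{j,i}.$$
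The guide at node $i$ uses the edges among earlier nodes, so we train the columns in order.

> **Algorithm 1: Learning a DAG via gradient ascent on guided scores**
>
> **Input:** $N$ sequences, gap $\Delta$, learning rate $\eta>0$, number of steps $\tau$.
>
> Set $Q^\ell=0$ for all $\ell$ and declare node $1$ a root. For $i=2,\dots,T$:
>
> 1. Compute $g_i^\ell$ on each sequence, using the graph learned on $[i-1]$.
> 2. Form median-of-means estimates $\hat U^\ell_{j,i}$.
> 3. If $\max_j\hat U^1_{j,i}<\Delta/2$, declare $i$ a root.
> 4. Otherwise take $\tau$ gradient ascent steps on column $i$ of each $Q^\ell$, with $\hat U$ in place of $U$. Declare $\arg\max_j\mathrm{attn}^\ell_{j,i}$ the $\ell$-th parent of $i$.

## IV. Main Theorems

The proofs are in Appendices A–D. The letters $c$ and $C$ in bounds denote positive absolute constants.

### A. Failure of Pairwise Scores

**Theorem IV.1 (Self-Tuning DAGs).** *Let $S=2$ and $K=513$. There is a nonempty open set $\mathcal U$ of positive kernels with the following property. For every large $T$ there are DAGs $\mathcal G,\mathcal G'$ on $[T]$, differing in one parent of one node, such that*
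$$\max_{i,j}\ d_{\rm TV}\big(P^{\mathcal G}_{ij},P^{\mathcal G'}_{ij}\big)\le\exp(-cT^{1/3})\qquad\text{for every }\pi\in\mathcal U.$$

**No pairwise objective suffices.** Take any prior supported on a compact subset of $\mathcal U$, however smooth. Every pairwise score that is Lipschitz in $P_{ij}$ takes exponentially close values on the two graphs. This includes every $f$-KG-MI, because the entries of $P_{ij}$ are bounded below and convex functions are locally Lipschitz. A procedure that relies on such scores must therefore know them to accuracy $\exp(-\Omega(T^{1/3}))$. The graphs are chosen before the kernel, so randomizing the kernel within $\mathcal U$ does not help. We have not optimized $K$ or the size of $\mathcal U$.

### B. Concentration of Attention Scores

**Proposition IV.2 (Training).** *Suppose that the guides are $\Delta$-separating and $\mathbb E(g_i^\ell)^2\le V$ for all $i,\ell$. Let $\delta\in(0,1/2)$. If*
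$$N\ge\frac{CV}{\Delta^2}\log\frac{KT}\delta,\qquad\tau\ge\frac{8\max\{T,1/\varepsilon\}}{\eta\Delta}\log\frac T\varepsilon,$$
*then Algorithm 1 recovers $\mathcal G$ with probability at least $1-\delta$.*

From now on, $\tau$ is chosen as in this proposition.

**Theorem IV.3 (Recovery of Every DAG).** *Suppose that the kernel is visible and Assumption III.1 holds. For every DAG and every non-root node $i$, the untied score satisfies*
$$U^\ell_{j,i}=\mathbb P_{\nu_\ell}\big(X_j=X_{p(i)^\ell}\big)-\frac1S.\tag{3}$$
*The guides (2) are $\gamma/2$-separating, and Algorithm 1 recovers $\mathcal G$ with probability at least $1-\delta$ from*
$$N=O\Big(\frac{\log(KT/\delta)}{\rho\gamma^2t^2}\Big)$$
*sequences. It uses $O((N+\tau)KT^2)$ arithmetic operations and evaluations of kernel entries and of $w_\ell,w_\ell^+$.*

*In particular, for every prior with a density and fixed $\eta,\varepsilon,\delta$, the algorithm needs $O(T\log T)$ sequences and $O(T^3\log T)$ operations, with constants independent of the DAG.*

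**No head collapse.** By (3), the unique maximizer for head $\ell$ is the $\ell$-th parent, however the parents are correlated.

**Dependence on the in-degree.** The table size $S^K$ does not appear in the bounds, and $K$ enters the sample size only through a logarithm and the overlap parameters. Under the prior (1), the cost is polynomial in $T,K,S,1/\gamma$ and $1/\sigma$, even when $K$ is a power of $T$.

A wide prior allows shifts much larger than $T^{-1/2}$, so one might expect it to need fewer sequences. Self-tuning prevents this.

**Theorem IV.4 (Optimality).** *For every large $T$ there are two DAGs on $[T]$ and a prior of the form (1), with $S=2$, $K=O(\log^2T)$, $\sigma=\Omega(1/\log^2T)$ and $\gamma=\Omega(1)$, with the following property. Even with visible kernels, every test that distinguishes the two DAGs with error probability at most $1/3$ needs $\Omega(T/\log^4T)$ sequences.*

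### C. Recovery Without Seeing the Kernel

**Theorem IV.5 (Hidden Kernel).** *Suppose that the kernel is hidden. In each of the following cases, Algorithm 1 recovers every DAG with probability at least $1-\delta$.*

1. *The rows of $\Pi$ are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, for any $\alpha>0$. Let $a(s|c)$ be $\alpha$ plus the number of non-roots $m<i$ with $(C_m,X_m)=(c,s)$, and let $A_c=\sum_sa(s|c)$. The guides are*
$$g_i^\ell=S^K\,\frac{A_q(A_q+1)}{a(Y|q)}\,v^\ell(Y|q).\tag{4}$$
*They satisfy (3) with $\mathbb P$ in place of $\mathbb P_{\nu_\ell}$. For fixed $\eta,\varepsilon$, the sample size and running time are polynomial in $T,S^K,\alpha,1/\alpha$ and $\log(1/\delta)$.*

2. *The prior satisfies Assumption III.1 and $N\ge CS^K\rho^{-6}\gamma^{-8}t^{-4}\log(KT/\delta)$. The guides are obtained by solving one linear system built from the posterior mean and covariance of $\Pi$ given $X_{<i}$.*

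Part 1 covers Dirichlet priors of the kind used in the experiments of [2], on arbitrary DAGs. Part 2 reduces structure learning to Bayesian parameter estimation on a graph that is already known.

**Theorem IV.6 (Fixed Kernel).** *Let $v=K^{-1}\sum_\ell v^\ell$. Fix any DAG and any $\pi_0$ such that $\pi_0+\theta v\in\mathcal K_\gamma$ for all $\theta\in[0,\sigma]$. Draw $\theta$ once, uniformly from $[0,\sigma]$. There is an algorithm that, given $K,S,\gamma,\sigma,\delta$ and independent sequences from $\mathbb P_{\pi_0+\theta v}$, outputs $\mathcal G$ in time*
$$\mathrm{poly}\big(T,(S/\gamma)^K,1/\sigma,1/\delta\big),$$
*with probability at least $1-\delta$ over $\theta$, the data and its own randomness.*

This algorithm knows neither $\pi_0$ nor $\theta$. It thresholds reweighted scores directly, without training an attention layer. The theorem applies in particular to segments inside $\mathcal U$, where pairwise scores fail for every $\theta$.

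## V. Conclusion

A DAG whose nodes share a kernel can use that kernel to hide an edge from every pairwise score. However, $T$ tokens reveal the kernel only to accuracy about $T^{-1/2}$. At this scale a learner can reweight the prefix at constant cost in variance, and this gives an exact parent score on every DAG.

Our results assume a known order and uniform roots. As in [1], the objective is designed for structure recovery and is not the next-token loss. It remains open whether the order can be learned as well. It is also open whether, for constant $K$, far fewer than $T$ sequences suffice for an algorithm whose exponent does not depend on $K$.

## Appendix A. Properties of the Untied Score

**Lemma A.1.** *If $P$ has a Lebesgue density on the polytope of kernels, there are $\gamma,t_0>0$ such that Assumption III.1 holds for every $T$, with $\rho=1/2$ and $t=\min\{t_0,\sqrt{\gamma/(ST)}\}$.*

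*Proof.* Choose $\gamma$ with $P(\mathcal K_\gamma)\ge3/4$. Let $p$ equal the density on $\mathcal K_\gamma$ and zero elsewhere, and put $m_\ell(\pi)=\min\{p(\pi),p(\pi+tv^\ell)\}$. Translation is continuous in $L^1$, so there is $t_0>0$ with $\int m_\ell\ge1/2$ for all $t\le t_0$ and all $\ell$. Let $\nu_\ell$ have density $m_\ell/\int m_\ell$. Both $\nu_\ell$ and $\nu_\ell^+$ then have density at most $2p$. ∎

**Lemma A.2 (Untying Identity).** *Let $g=g_i^\ell$ be the guide (2). Then $\mathbb Eg^2\le4/(\rho t^2)$, and for every bounded $\phi$,*
$$\mathbb E\big[g\,\phi(\Pi,X_{<i})\big]=\int\mathbb E_\pi\Big[\frac{\phi(\pi+tv^\ell,X_{<i})-\phi(\pi,X_{<i})}t\Big]\nu_\ell(d\pi).\tag{5}$$

*Proof.* Let $W$ be the product in (2). The factor $w_\ell^+$ changes the law of $\Pi$ to $\nu_\ell^+$, under which $\Pi=\pi+tv^\ell$ with $\pi\sim\nu_\ell$. Given this kernel, $W$ is the likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_{\pi+tv^\ell}$ on $X_{<i}$. Hence
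$$\mathbb E[w_\ell^+W\phi]=\int\mathbb E_\pi[\phi(\pi+tv^\ell,X_{<i})]\,\nu_\ell(d\pi).$$
Subtracting $\mathbb E[w_\ell\phi]$ and dividing by $t$ gives (5).

Each row of $v^\ell$ sums to zero and has squared norm less than $1$. For $\Pi\in\mathcal K_\gamma$, the conditional second moment of a factor of $W$, given the earlier tokens, is therefore
$$1+t^2\sum_s\frac{v^\ell(s|C_m)^2}{\Pi(s|C_m)}\le1+\frac{t^2S}\gamma\le1+\frac1T.$$
Thus $\mathbb E[W^2|\Pi]\le e$ for such $\Pi$. Both terms in (2) are nonnegative, so
$$t^2\,\mathbb Eg^2\le\mathbb E(w_\ell^+W)^2+\mathbb Ew_\ell^2\le(e+1)/\rho.\qquad∎$$

## Appendix B. Proofs of the Training Guarantees

### A. Attention Concentration: Proof of Proposition IV.2

Consider the estimates that would be computed from the true graph. By the median-of-means bound and a union bound, all of these at most $KT^2$ estimates have error at most $\Delta/4$, with probability at least $1-\delta$. We work on this event and induct on $i$. If the graph learned on $[i-1]$ is correct, the algorithm computes exactly these estimates, so its root test is correct.

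Let $i$ be a non-root and fix a head. Write $r_j=\hat U^\ell_{j,i}$, $a_j=\mathrm{attn}^\ell_{j,i}$, $\bar r=\sum_ja_jr_j$ and $p=p(i)^\ell$. Then $r_p-r_j\ge\Delta/2$ for $j\ne p$, and so $r_p-\bar r\ge(1-a_p)\Delta/2$. The gradient has coordinates $G_j=a_j(r_j-\bar r)$. As in [1, Appendix D], if $j\ne p$ and $a_p\ge a_j$, then
$$G_p-G_j=(a_p-a_j)(r_p-\bar r)+a_j(r_p-r_j)\ge a_p(1-a_p)\Delta/2.$$
Hence $a_p\ge a_j$ at all times.

The quantity $u=(1-a_p)/a_p=\sum_{j\ne p}\exp(Q^\ell_{j,i}-Q^\ell_{p,i})$ starts below $T$. Each step multiplies it by at most
$$\exp\Big(-\frac{\eta\Delta}2\cdot\frac u{(1+u)^2}\Big).$$
While $u>\varepsilon$, we have $u/(1+u)^2\ge1/(4\max\{T,1/\varepsilon\})$. After $\tau$ steps, therefore, $u\le\varepsilon$ and $a_p\ge1-\varepsilon>1/2$. This completes the induction. ∎

### B. Visible Kernel: Proof of Theorem IV.3

Apply (5) to $\phi(\pi,x)=\mathbb P_\pi(X_i=x_j\mid X_{<i}=x)$. If $i$ is a root, then $\phi=1/S$ and the score vanishes. Otherwise $\phi=\pi(x_j|c_i)$ is linear in $\pi$. Its difference quotient is $v^\ell(x_j|c_i)=\mathbf 1\{x_j=x_{p(i)^\ell}\}-1/S$, which proves (3).

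The parent has score $1-1/S\ge\gamma/2$. Under a kernel in $\mathcal K_\gamma$, every token takes each value with conditional probability at least $\gamma/S$ given the earlier tokens. Applying this to the later of two distinct nodes $j,k$ gives
$$\mathbb P_{\nu_\ell}(X_j\ne X_k)\ge(S-1)\gamma/S\ge\gamma/2.\tag{6}$$
So the guides are $\gamma/2$-separating. The sample bound follows from Lemma A.2 and Proposition IV.2.

The products in (2) can be updated as $i$ increases. Each score costs $O(N)$ operations, and each gradient step on one column of all heads costs $O(KT)$. Lemma A.1 gives the last assertion. ∎

### C. Hidden Kernel: Proof of Theorem IV.5

Fix $i,\ell$ and write $v=v^\ell$. Given $X_{<i}=x$, let $\bar\pi$ and $\Lambda$ be the posterior mean and covariance matrix of $\Pi$. For a vector $u=u(x)\in\mathbb R^{S^{K+1}}$, define
$$g_u=S^Ku(Y|q)-\langle u,\bar\pi\rangle.$$
Its conditional mean given $(\Pi,X_{\le i})$ is $\langle u,\Pi-\bar\pi\rangle$. Thus $\mathbb E[g_u|x]=0$, and the scores at roots vanish. Since a variance is at most the second moment, $\mathbb E[g_u^2|x]\le S^K\|u\|^2$. At a non-root,
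$$\mathbb E\big[g_u\mathbf 1\{X_i=X_j\}\,\big|\,x\big]=\mathbb E\big[\langle u,\Pi-\bar\pi\rangle\,\Pi(x_j|c_i)\,\big|\,x\big]=(\Lambda u)(x_j|c_i).\tag{7}$$

**Part 1.** The posterior rows are independent Dirichlet vectors with parameters $a(\cdot|c)$. Hence $\bar\pi(s|c)=a(s|c)/A_c$, and $\Lambda$ is block diagonal with blocks
$$\big(\operatorname{diag}\bar\pi_c-\bar\pi_c\bar\pi_c^\top\big)/(A_c+1),\qquad\bar\pi_c=\bar\pi(\cdot|c).$$
Take $u(s|c)=(A_c+1)v(s|c)/\bar\pi(s|c)$. The rows of $v$ sum to zero, so $\Lambda u=v$ and $\langle u,\bar\pi\rangle=0$. Thus $g_u$ is the guide (4), and (7) gives the stated identity.

Every predictive probability is at least $\alpha/(T+S\alpha)$. Arguing as for (6), the guides are separating with $\Delta=\alpha/(T+S\alpha)$. Also $|g_u|\le S^K(T+S\alpha)^2/\alpha$. Proposition IV.2 now applies.

**Part 2.** Put
$$\kappa=\rho\gamma/16,\qquad\lambda=\rho t^2\kappa^2\gamma^2/16,\qquad u=(\Lambda+\lambda I)^{-1}v.$$
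Let $E$ be the event $\lambda\|u\|\le\kappa$, which depends only on $x$. Our guide is $\mathbf 1_Eg_u$.

We first show that $E$ is likely under $\mathbb P_{\nu_\ell}$. Let $g$ be the guide (2), which is used only in the analysis. Put $G(x)=\mathbb E[g^2|x]$ and $r(x)=\mathbb P_{\nu_\ell}(x)/\mathbb P(x)$. By (5), $\mathbb E[g|x]=0$ and $\mathbb E[g\Pi|x]=r(x)v$. The Cauchy–Schwarz inequality gives
$$r^2\langle u,v\rangle^2\le G\,u^\top\Lambda u.$$
On the other hand, $\langle u,v\rangle=u^\top\Lambda u+\lambda\|u\|^2>0$, so $\langle u,v\rangle^2\ge4\lambda\|u\|^2\,u^\top\Lambda u$. Together these give $r^2\lambda\|u\|^2\le G/4$. By Markov's inequality and Lemma A.2,
$$\mathbb P_{\nu_\ell}(E^c)\le\frac{\mathbb E[r\lambda\|u\|]}\kappa\le\frac{\sqrt{\lambda\,\mathbb Eg^2}}{2\kappa}\le\frac\gamma4.$$

Let $p=p(i)^\ell$. Since $\Lambda u=v-\lambda u$, equation (7) shows that $U^\ell_{j,i}$ is within $\kappa$ of $\mathbb E[\mathbf 1_E(\mathbf 1\{X_j=X_p\}-1/S)]$. Using $\mathbb P\ge\rho\mathbb P_{\nu_\ell}$ and (6), we obtain for $j\ne p$
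$$U^\ell_{p,i}-U^\ell_{j,i}\ge\rho\Big(\frac\gamma2-\frac\gamma4\Big)-2\kappa=\frac{\rho\gamma}8,\qquad U^\ell_{p,i}\ge\frac{3\rho}8-\kappa\ge\frac{\rho\gamma}8.$$
The second moment of the guide is at most $S^K(\kappa/\lambda)^2=O(S^K\rho^{-4}\gamma^{-6}t^{-4})$. Proposition IV.2 finishes the proof. ∎

## Appendix C. Self-Tuning DAGs

The alphabet in this appendix is $\{0,1\}$. The *level* of $c\in\{0,1\}^{513}$ is the integer nearest to $(c_2+\dots+c_{513})/128$, with ties rounded down. Define $F$ by the following table.

| level of $c$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $F(c)$ | $1$ | $c_1$ | $1$ | $1-c_1$ | $0$ |

Let $\epsilon_0=2^{-1100}$, $\beta=2^{-17}$ and
$$\mathcal U=\{\pi:\ 0<\pi(1-F(c)|c)<\epsilon_0\ \text{for all }c\}.$$
All estimates in Sections C-A to C-C are uniform over $\mathcal U$.

### A. Reliable Computation

**Lemma C.1.** *For every $n\ge512$ there are $512$-element sets $\Gamma(1),\dots,\Gamma(n)\subset[n]$ such that, for every $B\subset[n]$ with $|B|\le2\beta n$, at most $|B|/4$ indices $z$ satisfy $|\Gamma(z)\cap B|\ge64$.*

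*Proof.* Choose the sets independently and uniformly. Let $b=|B|\ge1$ and $x=b/n\le2^{-16}$. A given $z$ satisfies the inequality with probability at most $2^{512}x^{64}\le x^{32}$. The integer $k=\lfloor b/4\rfloor+1$ satisfies $b/4<k\le b$. The failure probability is therefore at most
$$\sum_b\binom nb\binom nkx^{32k}\le\sum_b(e^2x^6)^b<1.\qquad∎$$

A *wire* is a block of $n$ consecutive nodes, indexed by $[n]$, with an intended bit. It is *good* if at most $\beta n$ of its tokens differ from that bit. A *private root* is a new root introduced as a parent of a given node. Private roots are placed at the start of the order.

Split each $\Gamma(z)$ into four fixed quarters of size $128$. Let $(A,A',A'',A''')$ be a list containing at most two distinct wires. A *layer* on this list is a new wire whose node $z$ has, as parents $2,\dots,513$, the nodes of the $k$-th listed wire indexed by the $k$-th quarter of $\Gamma(z)$, for $k=1,\dots,4$. Its first parent is a private root unless stated otherwise. Its intended level is the sum of the four intended bits. We use three components.

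- **Constant.** Each node of the wire has $513$ private roots as parents. The intended bit is $1$.
- **Gate.** A layer on $(A,A,A',A')$ computes NAND. Taking $A'=A$ gives NOT.
- **Reader of a node $y$.** After $y$, build a constant wire $A$ and its negation $A'$. Then build a layer on $(A',A',A',A)$ whose nodes all have first parent $y$. The intended bit is $X_y$.

Generate the sequence using independent uniform variables $\xi_z\in[0,1]$: a non-root $z$ takes the value $F(C_z)$ unless $\xi_z<\pi(1-F(C_z)|C_z)$. Call $z$ *faulty* if $\xi_z<\epsilon_0$, or if $z$ lies in a constant wire and its level is not $2$. Within a wire, faults are independent and have probability at most $\epsilon_0+2e^{-16}\le\beta/4$. By Hoeffding's inequality, a wire has more than $\beta n/2$ faults with probability at most $e^{-\beta^2n/8}$.

If no wire has that many faults, then every wire is good, by induction. Indeed, the wrong nodes in the input wires of a layer occupy at most $2\beta n$ indices. A node with fewer than $64$ wrong inputs has the intended level, and by Lemma C.1 at most $\beta n/2$ nodes have $64$ or more. Hence, for a construction with at most $T$ nodes,
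$$\mathbb P_\pi(\text{some wire is not good})\le Te^{-\beta^2n/8}.\tag{8}$$

### B. Erasing the Error Pattern

The pattern of errors in a good wire depends on its history, and a generic kernel is sensitive to that pattern. We remove this dependence as follows.

A *test* on a wire $A_0$ with intended bit $b$ consists of $2n$ successive NOT gates $A_1,\dots,A_{2n}$ and one further node $y$. The first parent of $y$ is a private root $a$. Its other parents are chosen as for node $1$ of a layer on $(A_{2n},A_{2n},A_{2n},A_{2n-1})$. The intended level is $1+2b$, so the intended value of $X_y$ is $X_a\oplus b$. Let $\mu_b$ be the law of $(X_a,X_y)$ when every token of $A_0$ equals $b$. This law depends on $\pi$ but is the same for all tests.

**Lemma C.2.** *For large $n$, we have $\mu_b(X_y\ne X_a\oplus b)\le0.1$. Moreover, for any good values of $A_0$, the law of $(X_a,X_y)$ is within $e^{-cn}$ of $\mu_b$ in total variation.*

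*Proof.* Let $B_0$ be the set of wrong nodes of $A_0$, and *mark* them. Mark a node of $A_k$, $k\ge1$, if it is faulty or has at least $64$ marked parents. Run the test twice with the same private roots and variables $\xi_z$, once from the given values of $A_0$ and once from error-free values. Unmarked nodes take their intended values in both runs.

Let $\mathcal A$ be the event that each of $A_1,\dots,A_{2n}$ has at most $\beta n/2$ faults. Its complement has probability at most $2ne^{-\beta^2n/8}$. On $\mathcal A$, Lemma C.1 shows inductively that each wire has at most $\beta n$ marked nodes.

Fix a node $z$ of $A_{2n-1}\cup A_{2n}$. If $z$ is marked, let $W$ be the set of nodes outside $A_0$ that reach $z$ by a directed path of marked nodes, including $z$ itself. Otherwise let $W=\emptyset$. Put $M=|W|$, $W_k=W\cap A_k$ for $k\ge1$, and $W_0=B_0$.

A non-faulty node of $W_k$ has at least $64$ parents in $W_{k-1}$. On $\mathcal A$, there are at most $|W_{k-1}|/4$ such nodes. Summing over $k$, at most $(M+|B_0|)/4$ nodes of $W$ are non-faulty. So if $M\ge|B_0|$, at least half of $W$ is faulty.

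There are at most $2^{512M}$ possible sets $W$ of size $M$: explore $W$ backwards from $z$, recording which parents of each visited node belong to it. A fixed set of size $M$ is at least half faulty with probability at most $2^M\epsilon_0^{M/2}$. Therefore, for $m\ge\max\{1,|B_0|\}$,
$$\Pr(\mathcal A\cap\{M\ge m\})\le\sum_{k\ge m}2^{-37k}\le2^{1-37m}.\tag{9}$$

For the first claim, apply (9) with $B_0=\emptyset$ and $m=1$ to each of the $512$ wire parents of $y$. If none is marked and $y$ is not faulty, then $X_y=X_a\oplus b$.

For the second claim, suppose that a parent $z$ of $y$ differs between the runs. A differing node is marked, and outside $A_0$ it has a differing parent. So a marked path leads from $A_0$ to $z$, and $M\ge2n-1\ge n\ge|B_0|$. Apply (9) with $m=n$. If no parent differs, then $(X_a,X_y)$ is the same in both runs. ∎

### C. Failure of Pairwise Scores: Proof of Theorem IV.1

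**The controller.** The DAG maintains an integer counter, starting from $H_0=0$. In round $r=0,\dots,n$, it computes a wire with intended bit $b_r=\mathbf 1\{H_r>0\}$ and applies a test to it, producing nodes $a_r,y_r$. Put
$$Z_r=X_{y_r}(2X_{a_r}-1),\qquad H_{r+1}=H_r+Z_r.$$
For $r<n$, the update is carried out by two readers and $O(\log n)$ gates. The last test is not read. The construction has $O(n^3)$ nodes, so we may take $n=\lfloor cT^{1/3}\rfloor$.

Each test uses fresh randomness and depends on the earlier construction only through its input wire. By (8) and Lemma C.2, we can couple the process round by round with an *ideal* process, in which the pair in round $r$ has conditional law exactly $\mu_{b_r}$. The coupling fails with probability at most $e^{-cn}$.

**The ideal process.** Here $H_r$ is a Markov chain. By Lemma C.2 and the uniformity of $X_a$, its increments satisfy the following bounds.

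- At $H\le0$: $\Pr(Z=1)\in[0.4,0.5]$ and $\Pr(Z=-1)\le0.1$.
- At $H>0$: $\Pr(Z=-1)\in[0.4,0.5]$ and $\Pr(Z=1)\le0.1$.

Let $H'$ be a copy of the chain started from the law of $H_1$, so that $\mathbb EZ_n=\mathbb E[H'_n-H_n]$. Generate the two increments as quantiles of a common uniform variable. Once the chains meet, they stay together. Put $\Phi=0$ if they are equal, and $\Phi=2^{|k|}$ if they occupy $\{k,k+1\}$. Initially $\Phi\le2$.

If $k\ne0$, the increments are equal, and $\Phi$ is multiplied in expectation by at most $1-0.4/2+0.1=0.9$.

If $k=0$, the increment of the lower chain is at least that of the upper chain, so the chains remain within distance one. They meet whenever the uniform variable lies in $(0.1,0.4)\cup(0.6,0.9)$, and otherwise the new $\Phi$ is at most $2$. The expected multiplier is at most $0.8$.

Thus $|\mathbb EZ_n|\le\mathbb E\Phi_n\le2(0.9)^n$ in the ideal process, and $|\mathbb EZ_n|\le e^{-cn}$ in the DAG.

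**The two graphs.** Write $a=a_n$ and $y=y_n$. Since $X_a$ is a uniform bit, the total variation distance between the law of $(X_a,X_y)$ and the product of its marginals equals $|\mathbb EZ_n|$.

Let $\mathcal G$ be the construction, padded to $T$ nodes by isolated roots at the start of the order, and let $a'$ be one of these roots. Obtain $\mathcal G'$ by making $a'$ the first parent of $y$ in place of $a$. As $y$ has no children, pairs not containing $y$ have the same law in both graphs. Exchanging $a$ and $a'$ maps one graph to the other, so pairs $(y,j)$ with $j\notin\{a,a'\}$ also have the same law. Each of the two remaining pairs has a product law in one graph, and is within $|\mathbb EZ_n|$ of that product law in the other. ∎

### D. Optimality: Proof of Theorem IV.4

**The prior.** Take $n=\lceil C\log T\rceil$, with $C$ so large that the right side of (8) is at most $1/T$. Let $d=\lceil\log_2T\rceil$, $K=513+(d+1)n$ and $\sigma=\epsilon_0/(4K)$. Divide the coordinates of a context after the first $513$ into $d+1$ blocks of length $n$.

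Put $F^*(c)=0$ if the first block contains at least $0.9n$ ones, and $F^*(c)=F(c_1,\dots,c_{513})$ otherwise. The majorities of the other $d$ blocks spell a binary fraction in $[0,1)$. Let $\psi(c)$ be $\sigma$ times this fraction. In (1), take
$$\pi_0(1|c)=\epsilon_0/2+(1-\epsilon_0)F^*(c)-\psi(c)(c_1-1/2).$$
We have $v^\ell(1|c)=c_\ell-1/2$ and $(K+1)\sigma/2\le\epsilon_0/4$. Hence $\Pi(1-F^*(c)|c)\in[\epsilon_0/4,3\epsilon_0/4]$, and we may take $\gamma=\epsilon_0/2$.

**The graphs.** Use the components of Section C-A, filling the additional parent positions with private roots placed immediately before each wire. Also call a node faulty if its first block contains at least $0.9n$ ones. For large $T$, the fault probability remains below $\beta/4$, so (8) still holds. Each wire now costs $O(nK)$ nodes.

Create $M$ nodes $y_k$, each with $K$ private roots as parents, the first being $a_k$. Given $\theta$, the variables $2X_{y_k}(2X_{a_k}-1)$ are independent and bounded by $2$ in absolute value. Their mean is $\theta_1$ plus a constant determined by $\pi_0$. Subtract this constant from their average, and round to the nearest point of $\sigma2^{-d}\{0,\dots,2^d-1\}$. The result $\hat\theta$ satisfies $\mathbb E(\hat\theta-\theta_1)^2=O(1/M)$.

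The estimate is a function of an integer sum in $[-M,M]$. So $2M$ readers and $O(M\log T)$ gates produce, in order, a wire with intended bit $1$ and $d$ wires holding the digits of $\hat\theta/\sigma$. This fits within $T$ nodes for $M=\lfloor cT/\log^4T\rfloor$.

Add a final node whose parents are, in order, a root $a$, then $512$ private roots, then these $d+1$ wires. Pad with isolated roots as before to obtain $\mathcal G$. In $\mathcal G'$, replace $a$ by one of these roots, $a'$.

**The divergence.** The kernel and all tokens but the last have the same joint law in both graphs. When all wires are good, the final node has $F^*=0$ and $\psi=\hat\theta$. Its two conditional probabilities of a one then differ by at most $|\theta_1-\hat\theta|$. Both always lie in $[\epsilon_0/4,1-\epsilon_0/4]$. The KL divergence for one sequence is therefore
$$O\big(\mathbb E(\theta_1-\hat\theta)^2+1/T\big)=O(1/M).$$
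By Pinsker's inequality, a test needs $\Omega(M)$ sequences. ∎

## Appendix D. Fixed Kernel: Proof of Theorem IV.6

We reweight the prefix to a rounded kernel, which stays constant under small changes of $\theta$.

Write $\pi=\pi_0+\theta v$ and $h=\gamma/(S^2T)$. The algorithm draws $\zeta$ uniformly from $[0,h)$. Let $R(\pi)$ be obtained by rounding the first $S-1$ entries of each row down to the lattice $\zeta+h\mathbb Z$ and giving the remaining mass to the last entry. Then $R(\pi)$ is a kernel, and $R(\pi)\le(1+1/T)\pi$ entrywise.

**The score.** For a nonempty $J\subset[i-1]$ with $|J|\le K$, define a law $\mathbb Q$ on $X_{\le i}$ as follows. Roots and nodes of $J$ are drawn uniformly. Other nodes before $i$ use $R(\pi)$. Node $i$ keeps its true mechanism. With $j=\min J$, put
$$D(i,J)=\mathbb Q(X_i=X_j)-1/S.$$
Suppose that $J$ consists of $j$ and all parents of $i$ that come after $j$. Under $\mathbb Q$, the token $X_j$ is uniform and independent of $(X_{<j},X_{J\setminus\{j\}})$. This has two consequences.

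- If $j$ is not a parent of $i$, then $X_j$ is independent of $X_i$, and $D(i,J)=0$.
- If $j$ is a parent, then $D(i,J)=\mathbb E_{\mathbb Q}[\pi(X_j|C_i)]-1/S$, and $X_j$ is independent of the other parents. On any interval of $\theta$ where $R(\pi)$ is constant, $D(i,J)$ is affine in $\theta$ with slope
$$\mathbb E_{\mathbb Q}[v(X_j|C_i)]=\frac{1-1/S}K\ge\frac1{2K}.$$

**The margin.** Each entry of $\pi$ is affine in $\theta$ and lies in $[0,1]$. For fixed $\zeta$, the range of $\theta$ therefore splits into at most $H=3S^{K+1}/h$ intervals on which $R(\pi)$ is constant. Put
$$\lambda=\frac{\delta\sigma}{48K^2TH}.$$
For a given edge, $|D|\le3\lambda$ on a set of length at most $12K\lambda$ in each interval. There are at most $KT$ edges. With probability at least $1-\delta/4$, every edge therefore has $|D|>3\lambda$.

**The algorithm.** Process the nodes in order. At node $i$, start with $B=\emptyset$ and scan $j=i-1,\dots,1$. Estimate $D(i,B\cup\{j\})$ to accuracy $\lambda$, and add $j$ to $B$ if the estimate exceeds $2\lambda$ in absolute value. Stop early if $|B|=K$. By the two cases above, the final $B$ is the parent set of $i$, and it is empty for a root. It remains to compute the estimates.

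Up to and including the first non-root node, $\mathbb Q=\mathbb P_\pi$, so empirical frequencies suffice. The parents of that node are independent and uniform. Once they are found, $O(S^K\omega^{-2}\log(S^{K+1}/\delta))$ further sequences give an estimate $\hat\pi$ with entrywise error at most
$$\omega=\min\Big\{\frac{\delta h}{8S^{K+1}},\ \frac{\lambda\gamma}{8ST}\Big\},$$
except with probability $\delta/4$. Except with probability $2S^{K+1}\omega/h\le\delta/4$ over $\zeta$, no entry of $\pi$ is within $\omega$ of the lattice, and then $R(\hat\pi)=R(\pi)$.

For later nodes, use the importance weight
$$\frac{d\mathbb Q}{d\mathbb P_\pi}=\prod_{m\in J\setminus\mathcal R}\frac{1/S}{\pi(X_m|C_m)}\prod_{m<i,\ m\notin J\cup\mathcal R}\frac{R(\pi)(X_m|C_m)}{\pi(X_m|C_m)}\le e\gamma^{-K}.$$
It involves only edges that have already been learned. Replacing $\pi$ by $\hat\pi$ multiplies it by a factor in $[1-\lambda/4,1+\lambda/4]$, because $TS\omega/\gamma\le\lambda/8$. The exact weight has mean one, so the resulting bias is at most $\lambda/4$.

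Use $O(\gamma^{-2K}\lambda^{-2}\log(T/\delta))$ fresh sequences for each of the at most $T^2$ estimates. By Hoeffding's inequality, all sampling errors are at most $\lambda/2$, except with probability $\delta/4$. The four failure probabilities sum to $\delta$, and all sample sizes are polynomial in the stated parameters. ∎
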